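\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bp}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\begin{frontmatter}
\title{A Short Analysis of Locally Differentially Private Mean Estimation
on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local differential privacy (LDP) lets an aggregator estimate statistics
without seeing any user's record. Wang, Zhao, Yang and Ren gave a mechanism
that estimates $d$ means from $N$ users, with probability $1-\beta$ and for
small $\epsilon$, to within
$O\big(\sqrt{d\log(d/\beta)}/((\epsilon+2^d\delta)\sqrt N)\big)$. Their
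proof, like the earlier analysis for $\delta=0$, evaluates sums over half of
the hypercube, separates odd from even $d$, and applies Stirling's formula.
In this paper, we prove their theorem with none of these steps. One pairing
of the outputs shows that the mechanism is unbiased, and Chebyshev's
inequality bounds its scale. The result has an explicit constant and holds
for all admissible parameters. Furthermore, we show that the exact privacy
guarantee of the mechanism is $(\epsilon,C_d\delta)$-LDP, with $C_d$ of order
$2^d$. The original claim of $(\epsilon,\delta)$-LDP is thus false for
$d\ge3$ and $\delta>0$, and we give the rescaling that repairs it.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A service that collects numeric records often needs only their averages.
Under local differential privacy (LDP) \cite{klnrs,djw}, every user
randomizes her record before sending it, and the aggregator works with the
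noisy reports. The basic question is how far the average report can lie from
the average record.

Wang \textit{et al.} \cite{wzyr} answered this question for a mechanism,
called Mechanism-1, that rounds a record in $[-1,1]^d$ to a vertex of the
hypercube and then reports a random vertex biased towards it. Their main
theorem \cite[Theorem~2]{wzyr} says that, with $N$ users and with probability
at least $1-\beta$, all $d$ means are estimated with error
\begin{align}\label{eq-source}
O\left(\frac{\sqrt{d\log(d/\beta)}}{(\epsilon+2^d\delta)\sqrt N}\right),
\end{align}
where $\epsilon$ is taken to be small. Most of the work lies in showing that
the report is unbiased, which takes several pages
\cite[Appendix~A.3]{wzyr}, and in estimating its size.

Our aim is a short, complete proof of this theorem, for the same mechanism
with the same parameters. The contributions are the following.
\begin{itemize}
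\item First, we prove a non-asymptotic form of Eq.~\eqref{eq-source}
(Theorem~\ref{thm-main}). The proof has no case distinction and no binomial
sum. It quotes only the inequalities of Chebyshev and Hoeffding.
\item Second, we read the exact privacy guarantee of Mechanism-1 off the
formula on which that proof rests (Theorem~\ref{thm-privacy}). The guarantee
is weaker than the one claimed in \cite{wzyr}. This does not affect the truth
of Eq.~\eqref{eq-source}.
\item Third, for completeness, we derive the error bound for the second
mechanism of \cite{wzyr}, with a condition on $N$ that is left unstated there
(Theorem~\ref{thm-second}).
\end{itemize}

Section~\ref{sec-related} discusses earlier work, and
Section~\ref{sec-prelim} fixes notation and recalls the mechanism.
Section~\ref{sec-mean} gives the proofs; the main theorem needs only
Section~\ref{sec-first}. Section~\ref{sec-conclusion} concludes.

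\section{Related Work}\label{sec-related}

Sampling from a half of the hypercube is due to Duchi, Jordan and Wainwright
\cite{djw}, who obtained the corresponding rate under $\epsilon$-LDP. Their
unbiasedness proof \cite[Appendix~I.3]{djw} is the shortest earlier one that
we know. Nguy\^en \textit{et al.} \cite{harmony} found an error for even $d$
in an early version of the mechanism and stated a repair without proof.
Mechanism-1 reduces to that repair when $\delta=0$. Bhowmick \textit{et al.}
\cite{bhowmick} replaced the half by a general cap. Afterward, Butucea
\textit{et al.} \cite{butucea} and Li \textit{et al.} \cite{li} analyzed
versions of the mechanism for support recovery and for change point
localization. A different approach, which reports only a few sampled
attributes, appears in \cite{harmony,pm} and underlies the second mechanism
of \cite{wzyr}.

The tools used here are classical. The pairing in Lemma~\ref{lem-unbiased} is
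the usual proof that the degree-one Fourier coefficients of a monotone
Boolean function, here majority, equal its influences
\cite[Section~2.2]{odonnell}. Lemma~\ref{lem-middle} is a textbook use of the
second moment method \cite{mv}. Our contribution is to organize the analysis
of the mechanism so that these two arguments suffice.

\section{Preliminaries}\label{sec-prelim}

User $i\in\{1,\dots,N\}$ holds a fixed record $x(i)\in[-1,1]^d$ and sends a
report $x^*(i)=\M(x(i))$. Different users randomize independently. For each
attribute $j\in\{1,\dots,d\}$, the true mean and its estimate are
\[
X_j=\frac1N\sum_{i=1}^N x_j(i),\qquad Z_j=\frac1N\sum_{i=1}^N x^*_j(i).
\]
We drop $i$ when only one user is involved.

We use Hoeffding's inequality \cite{hoeffding} in the following form. If $Z$
is the average of $N$ independent random variables with values in $[-B,B]$,
then for every $\lambda>0$,
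\begin{align}\label{eq-hoeffding}
\bp{|Z-\E Z|\ge\lambda}\le 2\exp\left(-\frac{N\lambda^2}{2B^2}\right).
\end{align}

\subsection{Local Differential Privacy}

\begin{defn}
A mechanism $\M$ is $(\epsilon,\delta)$-LDP if
\[
\bp{\M(x)\in\Y}\le e^\epsilon\,\bp{\M(x')\in\Y}+\delta
\]
for all records $x,x'$ and all sets $\Y$ of outputs. The case $\delta=0$ is
called $\epsilon$-LDP.
\end{defn}

\subsection{The Mechanism of Wang et al.}

For $v\in\{-1,1\}^d$, let $T^+(v)=\{y\in\{-1,1\}^d: y\cdot v>0\}$. Its size
$C_d$ does not depend on $v$. Since $T^+(v)$ never contains both $y$ and
$-y$, we have $C_d\le2^{d-1}$. Let $\epsilon>0$ and $0\le\delta\le1/C_d$, and
put
\begin{align}
H&=\binom{d-1}{\lfloor d/2\rfloor},
& D&=2^d+C_d(e^\epsilon-1),\nonumber\\
\alpha&=\frac{C_d\big(e^\epsilon+(2^d-C_d)\delta\big)}{D},
& B&=\frac{D}{H\,(e^\epsilon-1+2^d\delta)}.\label{eq-param}
\end{align}
These are the values of $\alpha$ and $B$ in \cite[Eqs.~(24) and (8)]{wzyr},
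where they are printed separately for the two parities of $d$. (For odd $d$,
substitute $C_d=2^{d-1}$ to get
$\alpha=(e^\epsilon+C_d\delta)/(e^\epsilon+1)$.) The restriction on $\delta$,
also needed there, says exactly that $\alpha\le1$.

\begin{algorithm}[H]
\caption{Mechanism-1 of \cite{wzyr}}\label{alg}
\KwIn{$x\in[-1,1]^d$ and parameters $\epsilon,\delta$}
\KwOut{$x^*\in\{-B,B\}^d$}
Draw independent signs $V_1,\dots,V_d\in\{-1,1\}$ with $\E V_j=x_j$\;
With probability $\alpha$ draw $y$ uniformly from $T^+(V)$, and otherwise
draw $y$ uniformly from $\{-1,1\}^d\setminus T^+(V)$\;
\Return $x^*=By$\;
\end{algorithm}

\section{Mean Estimation for Numeric Attributes}\label{sec-mean}

\subsection{Error Bound of the First Mechanism}\label{sec-first}

Given $V=v$, the output $By$ has probability $p$ if $y\in T^+(v)$ and
probability $q$ otherwise, where
\begin{align}\label{eq-pq}
p=\frac{\alpha}{C_d}=\frac{e^\epsilon+(2^d-C_d)\delta}{D},\qquad
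q=\frac{1-\alpha}{2^d-C_d}=\frac{1-C_d\delta}{D}.
\end{align}
Subtracting and comparing with Eq.~\eqref{eq-param} gives $HB(p-q)=1$.

\begin{lem}\label{lem-unbiased}
The output of Algorithm~\ref{alg} satisfies $\E x^*=x$.
\end{lem}

\begin{proof}
Fix $j$ and condition on $V=v$. Split the hypercube into pairs
$\{y^+,y^-\}$ that differ only in position $j$, with $y^\pm_j=\pm v_j$. A
pair contributes nothing to the mean of $x_j^*$ if its two members are
equally likely. A vertex lies in $T^+(v)$ exactly when it agrees with $v$ in
more than $\lfloor d/2\rfloor$ positions. So the only pairs that contribute
are those that agree with $v$ in exactly $\lfloor d/2\rfloor$ of the other
$d-1$ positions. There are $H$ of them, and in each one $y^+$ has probability
$p$ and $y^-$ has probability $q$. Hence
\[
\E[x^*_j\mid V=v]=HB(p-q)\,v_j=v_j,
\]
and therefore $\E x_j^*=\E V_j=x_j$.
\end{proof}

\begin{lem}\label{lem-middle}
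For every $d\ge1$, we have $H\ge 2^{d-1}/(4\sqrt d)$.
\end{lem}

\begin{proof}
The number of heads in $d-1$ fair tosses has variance less than $d/4$. By
Chebyshev's inequality, it is within $\sqrt d$ of its mean with probability
at least $3/4$. This range contains at most $2\sqrt d+1\le3\sqrt d$ integers.
Each has probability at most $H/2^{d-1}$, since $H$ is a middle binomial
coefficient. Thus $3/4\le3\sqrt d\,H/2^{d-1}$.
\end{proof}

\begin{thm}\label{thm-main}
Let $d,N\ge1$, $\epsilon>0$, $0\le\delta\le1/C_d$ and $0<\beta<1$. For any
records, with probability at least $1-\beta$, Algorithm~\ref{alg} gives
\begin{align}\label{eq-main}
\max_{j}|Z_j-X_j|\le
\frac{6\,(e^\epsilon+1)}{e^\epsilon-1+2^d\delta}
\sqrt{\frac{d\ln(2d/\beta)}{N}}.
\end{align}
\end{thm}

\begin{proof}
Each $Z_j$ is an average of $N$ independent variables with values $\pm B$,
and $\E Z_j=X_j$ by Lemma~\ref{lem-unbiased}. By Eq.~\eqref{eq-hoeffding} and
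a union bound over $j$, all errors are at most $B\sqrt{2\ln(2d/\beta)/N}$
with probability at least $1-\beta$. From $C_d\le2^{d-1}$ we get
$D\le2^{d-1}(e^\epsilon+1)$, so Lemma~\ref{lem-middle} yields
\[
B\le\frac{4\sqrt d\,(e^\epsilon+1)}{e^\epsilon-1+2^d\delta}.
\]
Since $4\sqrt2<6$, the theorem follows.
\end{proof}

\begin{rem}
Theorem~\ref{thm-main} contains \cite[Theorem~2]{wzyr}. Indeed,
$e^\epsilon-1\ge\epsilon$, so for $\epsilon\le1$ the right side of
Eq.~\eqref{eq-main} is at most
\[
\frac{23\sqrt{d\ln(2d/\beta)}}{(\epsilon+2^d\delta)\sqrt N}.
\]
Any other fixed upper limit on $\epsilon$ changes only the constant, and
$\ln(2d/\beta)\le2\ln(d/\beta)$ when $d/\beta\ge2$. The proof in \cite{wzyr}
assumes small $\epsilon$ and large $d$. Some such convention is needed to
read Eq.~\eqref{eq-source}: for $N=1$ and $x=0$ the error equals $B\ge1$,
while Eq.~\eqref{eq-source} tends to $0$ as $\epsilon\to\infty$ or
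$d/\beta\to1$. Eq.~\eqref{eq-main} needs no convention.
\end{rem}

\subsection{Privacy of the First Mechanism}

By Eq.~\eqref{eq-pq}, we also have $p=e^\epsilon q+\delta$. Every output has
probability between $q$ and $p$ under every input. Therefore
\[
\bp{\M(x)=x^*}\le e^\epsilon\,\bp{\M(x')=x^*}+\delta
\]
for each single output $x^*$, which is the inequality verified in
\cite{wzyr}. Lemma~1 of that paper asserts that it implies
$(\epsilon,\delta)$-LDP. However, summing it over a set $\Y$ produces
$|\Y|\delta$ rather than $\delta$. The correct guarantee is as follows.

\begin{thm}\label{thm-privacy}
Algorithm~\ref{alg} is $(\epsilon,\delta')$-LDP if and only if
$\delta'\ge C_d\delta$.
\end{thm}

\begin{proof}
Given $V$, exactly $C_d$ outputs have probability $e^\epsilon q+\delta$ and
the others have probability $q$. Averaging over $V$, we get for all $x$ and
all $\Y\subseteq\{-B,B\}^d$,
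\[
q|\Y|\le\bp{\M(x)\in\Y}\le e^\epsilon q|\Y|+C_d\delta .
\]
The upper bound for $x$ and the lower bound for $x'$ prove sufficiency. For
necessity, take $x=(1,\dots,1)$, $x'=-x$ and $\Y=\{By:y\in T^+(x)\}$. The
probabilities of $\Y$ under $x$ and $x'$ are $C_dp$ and $C_dq$, and
$C_dp-e^\epsilon C_dq=C_d\delta$.
\end{proof}

We have $C_1=C_2=1$, while $C_d>1$ for $d\ge3$. Hence for $\delta>0$ the
privacy claim of \cite{wzyr} holds exactly when $d\le2$. To obtain
$(\epsilon,\delta)$-LDP in every dimension, run Algorithm~\ref{alg} with
$\delta/C_d$ in place of $\delta$. Since $2^d/C_d\ge2$, Eq.~\eqref{eq-main}
then holds with $2\delta$ in place of $2^d\delta$.

\begin{rem}
No other mechanism has both $(\epsilon,\delta)$-LDP and the error in
Eq.~\eqref{eq-source} for all parameters. This follows from Le Cam's
two-point argument. Take $\epsilon=\delta=2^{-d}$, $N=2^{d-4}$ and
$\beta=1/3$, so that Eq.~\eqref{eq-source} tends to $0$ as $d\to\infty$.
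Under $(\epsilon,\delta)$-LDP, the reports for any two records are within
total variation distance $e^\epsilon-1+\delta\le3\cdot2^{-d}$. Thus the $N$
independent reports for the data set with all entries $1$ are within distance
$3/16$ of those for the data set with all entries $-1$. An estimate with
error below $1$ with probability $2/3$ on both data sets would force this
distance to be at least $1/3$.
\end{rem}

\subsection{Error Bound of the Second Mechanism}

Setting $d=1$ in Theorems~\ref{thm-privacy} and~\ref{thm-main} gives the
one-dimensional results \cite[Theorems~3 and~4]{wzyr}. Mechanism-2 of that
paper picks $k$ of the $d$ attributes uniformly at random and applies the
one-dimensional mechanism to each, with parameters $(\epsilon/k,\delta/k)$
and $0\le\delta\le1$. It multiplies the results by $r=d/k$ and reports $0$
for the remaining attributes. Write
\[
b=\frac{e^{\epsilon/k}+1}{e^{\epsilon/k}-1+2\delta/k}\ge1,\qquad
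L=\ln(2d/\beta).
\]
The next proof is the standard Chernoff argument.

\begin{thm}\label{thm-second}
If $N\ge rL$, then Mechanism-2 gives $\max_j|Z_j-X_j|\le2b\sqrt{rL/N}$ with
probability at least $1-\beta$. If each $Z_j$ is clipped to $[-1,1]$, the
same holds for every $N$.
\end{thm}

\begin{proof}
Lemma~\ref{lem-unbiased} with $d=1$ gives $\E x_j^*=x_j$. Also
$|x_j^*|\le rb$ and $\E[(x_j^*)^2]=rb^2$. Put $t=b^{-1}\sqrt{L/(rN)}$, so
that $trb\le1$ when $N\ge rL$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E e^{\pm tx_j^*}\le1\pm tx_j+t^2rb^2\le e^{\pm tx_j+L/N}.
\]
Multiplying over the users gives $\E e^{\pm tN(Z_j-X_j)}\le e^L$. By Markov's
inequality, each of the $2d$ quantities $\pm(Z_j-X_j)$ exceeds
$2L/(tN)=2b\sqrt{rL/N}$ with probability at most $e^{-L}=\beta/(2d)$. This
proves the first claim. Clipping never increases the error and keeps it at
most $2$, which is below the stated bound when $N<rL$.
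\end{proof}

For $\epsilon\le1$, the rule in \cite{wzyr} chooses $k=1$, and we obtain the
rate $O\big(\sqrt{dL}/((\epsilon+2\delta)\sqrt N)\big)$ of
\cite[Theorem~5]{wzyr}. Without clipping, some condition on $N$ is necessary:
for $N=k=1$ and $x=0$ the error is $db$, which is not $O(b\sqrt{dL})$ for
fixed $\beta$.

\subsection{Comparison with Related Work}

The error bound rests on two facts: the report is unbiased, and $B$ grows
like $\sqrt d$. Table~\ref{tab} shows how each proof obtains them.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
 & Wang \textit{et al.} \cite{wzyr} & Duchi \textit{et al.} \cite{djw}
 & Section~\ref{sec-first}\\
\midrule
Unbiasedness & double sum over $v$ and $y$ & telescoping binomial sum
 & one pairing\\
Size of $B$ & Stirling's formula & Stirling's formula
 & Chebyshev's inequality\\
Odd and even $d$ & separately & separately & together\\
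Covers $\delta>0$ & yes & no & yes\\
\bottomrule
\end{tabular}
\caption{The steps of the three proofs.}\label{tab}
\end{table}

Wang \textit{et al.} expand the output distribution over all values of $V$
and carry the product weights through the whole calculation. The terms that
survive their cancellations correspond to our $H$ pairs. Duchi
\textit{et al.} condition on $V$, as we do. They then sum the vertices of the
half-cube level by level and telescope the resulting differences of binomial
coefficients, once for each parity. Pairing the outputs first means that the
cancelling terms are never written down. Moreover, only the difference $p-q$
enters the mean. Thus the vertices with $y\cdot v=0$, which cause the
separate treatment of even $d$, need no attention, and $C_d$ never has to be
computed.

\section{Conclusion}\label{sec-conclusion}

Given the rounded record, Mechanism-1 assigns only two probabilities, $p$ and
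$q$, to its outputs. The identity $HB(p-q)=1$ and one pairing make it
unbiased, and the main error bound of \cite{wzyr} then follows from two
standard inequalities, with an explicit constant. The identity
$p=e^\epsilon q+\delta$ gives its exact privacy guarantee and shows that
$\delta$ must be divided by $C_d$ to achieve $(\epsilon,\delta)$-LDP.

\end{document}
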